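# Finite Horizon Stepsize Rule: A Short Proof and a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When a solver may take only $T$ steps, its stepsizes can be tuned for step $T$ alone. Zhang, Rybin and Luo (2024) designed such a rule for the primal-dual method in linear programming. Their main theorem gives it the accelerated complexity $\mathcal O(\sqrt\kappa\log(1/\epsilon))$, and their proof computes the singular values of a product of $T$ non-symmetric matrices. In this work, we give a half-page proof that computes neither these singular values nor any eigenvector. Each $2\times2$ block of the update matrix has the form $aI+dR$ with $R^2=I$, so the triangle inequality bounds every polynomial of the block. The resulting constant is strictly smaller than the one the original argument establishes. We also show that the printed statement needs two corrections: it omits a factor $2$, and its explicit formula for $\kappa$ uses the wrong endpoint. We give a counterexample for each. Neither correction changes the order of the complexity.

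## 1 Introduction

The speed of a first-order method depends heavily on its stepsizes. A classical example is gradient descent on a quadratic with condition number $\kappa$. Young (1953) showed that, once the number of steps is fixed, stepsizes built from Chebyshev roots improve the dependence on $\kappa$ to $\sqrt\kappa$. The proof is short because the Hessian is symmetric, so the norm of a polynomial of the Hessian can be read from its eigenvalues.

Zhang, Rybin and Luo (2024), cited below as ZRL, carried this acceleration over to the primal-dual method for linear programming (LP). There the update matrix $M$ is not symmetric, and they control the $T$-step error matrix $\Gamma$ in four stages. They find all eigenvectors of $M$, block-diagonalize $\Gamma^\top\Gamma$ in that non-orthogonal basis and solve for its eigenvalues, estimate the resulting radicals, and apply the minimax property of Chebyshev polynomials.

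None of these computations is needed. Our contributions are the following.

- **A short proof.** We prove the guarantee from one $2\times2$ identity and one test polynomial (Section 4.2). Under the same hypotheses, we obtain the bound that the argument of ZRL establishes, with a strictly smaller constant (Theorem 1).
- **A corrected statement.** Theorem 1 of ZRL, read literally, claims more than its proof gives. We show that no stepsize rule satisfies the printed inequalities (Proposition 1).
- **Two cases left out of the original analysis.** Appendix A covers the sampled version of the rule, and the boundary value of the penalty parameter at which the original constant is infinite.

### 1.1 Notations

- **Matrix-related notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\operatorname{dist}$ for Euclidean distance.
- **Polynomial-related notations.** $\mathcal P_T$ is the set of real polynomials $p$ of degree at most $T$ with $p(0)=1$. The Chebyshev polynomial $C_T$ is the polynomial of degree $T$ satisfying
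$$C_T\Big(\frac{w+w^{-1}}2\Big)=\frac{w^T+w^{-T}}2\qquad(w\in\mathbb C\setminus\{0\}).\tag{1}$$
In particular, $C_T(\cos\vartheta)=\cos T\vartheta$, so $|C_T|\le1$ on $[-1,1]$.
- **Other notations.** For $k\ge1$, we put $\rho(k)=1-\dfrac2{\sqrt k+1}$. This is increasing in $k$.

## 2 Main Methods

This section recalls the setting and the stepsize rule of ZRL, and derives the facts about them that we use.

### 2.1 LP Formulation and Algorithm

The theorem concerns the equality-constrained LP
$$\min_{x\in\mathbb R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b.\tag{2}$$
Here $A\in\mathbb R^{m\times n}$ has full row rank, its singular values lie in $[\mu,L]$ with $\mu>0$, and $c\in\operatorname{range}(A^\top)$. With penalty parameter $\beta$ and stepsizes $\eta_1,\dots,\eta_T$, the primal-dual method is
$$\begin{aligned}
x^{t}&=x^{t-1}-\eta_t\big(c+A^\top y^{t-1}+\beta A^\top(Ax^{t-1}-b)\big),\\
y^{t}&=y^{t-1}+\eta_t(Ax^{t-1}-b).
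\end{aligned}$$
Write $z=(x,y)$. The solution set $\mathcal Z^*=\{z:Ax=b,\ A^\top y=-c\}$ is a translate of $\operatorname{null}(A)\times\{0\}$. For each $z^*\in\mathcal Z^*$,
$$z^T-z^*=p(M)(z^0-z^*),\qquad p(\lambda)=\prod_{t=1}^T(1-\eta_t\lambda),\qquad M=\begin{bmatrix}\beta A^\top A&A^\top\\-A&0\end{bmatrix}.\tag{3}$$

### 2.2 Finite Horizon Stepsize Rule

Let $A=\sum_{i=1}^m\sigma_iu_iv_i^\top$ be a singular value decomposition. Then $M(v_i,0)=(\beta\sigma_i^2v_i,-\sigma_iu_i)$ and $M(0,u_i)=(\sigma_iv_i,0)$. So on the plane with orthonormal basis $(v_i,0),(0,u_i)$, the matrix $M$ acts as $B(\sigma_i)$, where
$$B(\sigma)=\begin{bmatrix}\beta\sigma^2&\sigma\\-\sigma&0\end{bmatrix}.$$
These $m$ planes are mutually orthogonal and span the orthogonal complement of $\operatorname{null}(A)\times\{0\}$. That complement contains $z^0-z^*$ when $z^*$ is the solution nearest to $z^0$. Hence (3) gives
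$$\operatorname{dist}(z^T,\mathcal Z^*)\le E(p)\operatorname{dist}(z^0,\mathcal Z^*),\qquad E(p):=\max_{\sigma\in[\mu,L]}\|p(B(\sigma))\|.\tag{4}$$

The **Finite Horizon stepsize rule** chooses a minimizer $p_T$ of $E$ over $\mathcal P_T$. One exists because $E$ is a seminorm and $\mathcal P_T$ is a finite-dimensional affine space. The stepsizes are the reciprocals of the roots of $p_T$, padded with zeros if $\deg p_T<T$. Any non-real roots come in conjugate pairs, so $z^T$ is real.

ZRL express this minimization as a semidefinite program. Their implementation samples $\sigma$ on a grid, while their proof uses optimality over the whole interval $[\mu,L]$. We follow their proof here and treat the grid in Appendix A.

## 3 Theoretical Guarantee for Finite Horizon Stepsize Rule

ZRL assume $\beta\ge2/\mu$. Their constant is infinite when $\beta=2/\mu$, so we assume $\beta>2/\mu$ until Appendix A. Define
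$$\lambda_{\max},\lambda_{\min}=\frac{\beta L^2\pm\sqrt{\beta^2L^4-4L^2}}2,\qquad\kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad\gamma=\frac4{\beta^2\mu^2-4},\qquad K=\sqrt{\frac{\beta\mu+2}{\beta\mu-2}}.$$
When $L=\|A\|$, the numbers $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme nonzero eigenvalues of $M$ (see Step 2 in Section 4.2). Thus $\kappa$ is the condition number of $M$ as defined in the proof of ZRL. That proof establishes
$$\operatorname{dist}(z^T,\mathcal Z^*)\le\frac{\sqrt{2+4\gamma}}{C_T\big(\frac{\kappa+1}{\kappa-1}\big)}\operatorname{dist}(z^0,\mathcal Z^*)\le2\sqrt{2+4\gamma}\,\rho(\kappa)^T\operatorname{dist}(z^0,\mathcal Z^*).\tag{5}$$

The printed theorem departs from (5) in two places. First, it states the factor as $\sqrt{2+4\gamma}\,\rho(\kappa)^T$. The leading $2$ is lost at the inequality marked (c) in their Step 4. Second, it identifies $\kappa$ with
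$$\hat\kappa=\frac{\beta L^2+\sqrt{\beta^2L^4-4L^2}}{\beta\mu^2-\sqrt{\beta^2\mu^4-4\mu^2}},$$
although the smallest eigenvalue occurs at $\sigma=L$ and not at $\sigma=\mu$. We first show that a better proof cannot justify either departure.

**Proposition 1 (Lower bounds for every stepsize rule).**

*(i) Let $\beta=1$, $A=\operatorname{diag}(4,6)$, $\mu=4$, $L=6$ and $T=2$. For every $p\in\mathcal P_2$, some $z^0\notin\mathcal Z^*$ satisfies*
$$\frac{\operatorname{dist}(z^T,\mathcal Z^*)}{\operatorname{dist}(z^0,\mathcal Z^*)}\ge\frac{175}{179}>\sqrt{\frac56}=\sqrt{2+4\gamma}\,\rho(\kappa)^T.$$

*(ii) Let $\beta=3/10$, $\mu=\sqrt{45}$, $L=\sqrt{50}$ and $T=2j$ with $j\ge1$. For every $p\in\mathcal P_T$, some instance with extreme singular values $\mu,L$ and some $z^0\notin\mathcal Z^*$ satisfy*
$$\frac{\operatorname{dist}(z^T,\mathcal Z^*)}{\operatorname{dist}(z^0,\mathcal Z^*)}\ge\Big(\frac{61}{52}\Big)^j\rho(\hat\kappa)^T.$$

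Part (i) refutes the printed constant. Part (ii) refutes the rate $\rho(\hat\kappa)^T$ with any constant independent of $T$. The guarantee to be proved is therefore (5), and we prove it in a sharper form.

**Theorem 1 (Upper bound for Finite Horizon stepsize rule).** *Consider (2) under the assumptions of Section 2.1, with $\beta>2/\mu$. For every $T\ge1$ and every $z^0$, the Finite Horizon stepsize rule satisfies*
$$\operatorname{dist}(z^T,\mathcal Z^*)\le\frac{K}{C_T\big(\frac{\kappa+1}{\kappa-1}\big)}\operatorname{dist}(z^0,\mathcal Z^*)\le2K\Big(1-\frac2{\sqrt\kappa+1}\Big)^T\operatorname{dist}(z^0,\mathcal Z^*).$$

Since $2+4\gamma=K^2+K^{-2}$, we have $K<\sqrt{2+4\gamma}$. Theorem 1 therefore improves both bounds in (5) for all admissible parameters. Its proof does not use Proposition 1.

**Remark 1: the acceleration is unaffected.** Because $\rho(\kappa)\le e^{-2/\sqrt\kappa}$, any horizon $T\ge\frac12\sqrt\kappa\log(2K/\epsilon)$ gives relative error at most $\epsilon$. A constant stepsize has worst-case ratio at least $\big(\frac{\kappa-1}{\kappa+1}\big)^T$, since $\lambda_{\min}$ and $\lambda_{\max}$ are both eigenvalues of $B(L)$.

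The complexity can also be stated with $\hat\kappa$. The two eigenvalues of $B(\sigma)$ are positive and their reciprocals sum to $\beta$, so the smaller one lies in $(1/\beta,2/\beta]$. Hence $\kappa<2\hat\kappa$.

## 4 Proof of Main Results

### 4.1 Proof of Proposition 1

In both parts we take $b=0$, $c=0$ and $A$ square. Then $\mathcal Z^*=\{0\}$, and by Section 2.2 the largest error ratio over $z^0$ equals $\|p(M)\|=\max_i\|p(B(\sigma_i))\|$.

**Part (i).** Write $p(\lambda)=1+\alpha_1\lambda+\alpha_2\lambda^2$, $P=p(B(4))$ and $Q=p(B(6))$. Then
$$P_{12}=4\alpha_1+64\alpha_2,\qquad P_{22}=1-16\alpha_2,\qquad Q_{11}=1+36\alpha_1+1260\alpha_2.$$
We eliminate $\alpha_1,\alpha_2$ and apply Cauchy–Schwarz to the second column of $P$:
$$175=4Q_{11}-36P_{12}+171P_{22}\le4\|Q\|+\sqrt{36^2+171^2}\,\|P\|\le179\,\|p(M)\|.$$
On the other hand, $\gamma=1/3$ and $\kappa=(3+2\sqrt2)^2$. So $\rho(\kappa)^2=1/2$, and the printed factor is $\sqrt{5/6}<0.92<175/179$.

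The example also applies if "condition number" is read as the ratio of the extreme singular values of $M$. That ratio is $(18+\sqrt{360})/(\sqrt{80}-8)<40$, and $\sqrt{10/3}\,\rho(40)^2<0.97<175/179$.

**Part (ii).** As $\sigma$ runs from $\mu$ to $L$, the eigenvalues of $B(\sigma)$ move continuously from $6$ and $7.5$ to $5$ and $10$. So every $\lambda\in S:=[5,6]\cup[9,10]$ is an eigenvalue of $M$ for some $A=\operatorname{diag}(\mu,\sigma,L)$, and then $\|p(M)\|\ge|p(\lambda)|$. Also $\hat\kappa=5/3$, so $\rho(\hat\kappa)^{-2}=31+8\sqrt{15}>61$. It remains to show that $\max_S|p|\ge52^{-j}$.

The quadratic $\varphi(\lambda)=26-\lambda(15-\lambda)/2$ maps each interval of $S$ monotonically onto $[-1,1]$, with $\varphi(6)=\varphi(9)=-1$. Hence $C_j\circ\varphi$ takes the values $\pm1$ alternately at $2j+1$ points of $S$: there are $j+1$ of them in $[5,6]$ and $j$ in $(9,10]$.

Suppose $\max_S|p|<1/C_j(26)$. Then $C_j\circ\varphi-C_j(26)\,p$ alternates strictly in sign at these points, so it has $2j$ zeros in $(5,10)$. It also vanishes at $0$. This is impossible for a nonzero polynomial of degree at most $2j$. Finally, (1) gives $C_j(26)\le52^j$. $\square$

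### 4.2 Proof of Theorem 1

The proof has three steps: we bound a polynomial of $B(\sigma)$ by two of its values, locate the two points, and test the rule against one polynomial.

**Step 1.** Fix $\sigma\in[\mu,L]$ and put $s=\beta\sigma>2$. Subtracting half the trace from $B(\sigma)$ gives
$$B(\sigma)=aI+dR,\qquad a=\frac{\sigma s}2,\qquad d=\frac{\sigma\sqrt{s^2-4}}2,\qquad R=\frac1{\sqrt{s^2-4}}\begin{bmatrix}s&2\\-2&-s\end{bmatrix}.$$
Here $R^2=I$. Splitting $R$ into its diagonal and off-diagonal parts gives
$$\|R\|\le\frac{s+2}{\sqrt{s^2-4}}=\sqrt{\frac{s+2}{s-2}}\le K.$$
For a real polynomial $p$, let $g+h\xi$ be the remainder of $p(a+d\xi)$ modulo $\xi^2-1$. Substituting $\xi=R$ and $\xi=\pm1$ gives $p(B(\sigma))=gI+hR$ and $p(a\pm d)=g\pm h$. Since $K\ge1$,
$$\|p(B(\sigma))\|\le K\big(|g|+|h|\big)=K\max_\pm|p(a\pm d)|.\tag{6}$$

**Step 2.** The numbers $a\pm d$ have sum $\beta\sigma^2$ and product $\sigma^2$, so they are the eigenvalues of $B(\sigma)$ and solve $\lambda^2=\sigma^2(\beta\lambda-1)$. This forces $\beta\lambda-1\ge0$, and hence $\lambda^2\le L^2(\beta\lambda-1)$. The last inequality says exactly that $\lambda\in[\lambda_{\min},\lambda_{\max}]$.

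**Step 3.** Consider Young's polynomial
$$q(\lambda)=\delta\,C_T\Big(\frac{\lambda_{\max}+\lambda_{\min}-2\lambda}{\lambda_{\max}-\lambda_{\min}}\Big),\qquad\delta=\frac1{C_T\big(\frac{\kappa+1}{\kappa-1}\big)}.$$
It belongs to $\mathcal P_T$ and satisfies $|q|\le\delta$ on $[\lambda_{\min},\lambda_{\max}]$. By the optimality of $p_T$, inequality (6) and Step 2,
$$E(p_T)\le E(q)\le K\delta.$$
For $w=\rho(\kappa)$ we have $\frac{w+w^{-1}}2=\frac{\kappa+1}{\kappa-1}$, so (1) gives $\delta\le2\rho(\kappa)^T$. Both bounds now follow from (4). $\square$

**Remark 2: explicit positive stepsizes.** The proof applies to every $p\in\mathcal P_T$ with $E(p)\le E(q)$. The polynomial $q$ itself has the positive stepsizes
$$\eta_t=2\Big(\beta L^2-L\sqrt{\beta^2L^2-4}\,\cos\frac{(2t-1)\pi}{2T}\Big)^{-1},\qquad t=1,\dots,T.$$
So Theorem 1 also holds for this closed-form schedule, and for an optimal schedule among real or positive stepsizes.

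## 5 Related Works

**Stepsize design by Chebyshev polynomials.** The polynomial in Step 3 is that of Young (1953). The Finite Horizon rule, the block reduction in Section 2.2 and the idea of comparing the rule with Young's polynomial are due to ZRL. To our knowledge, theirs is the only earlier proof of (5). Shugart and Altschuler (2025) also use Chebyshev roots in gradient descent-ascent, but with primal and dual stepsizes of opposite signs, which is a different iteration.

**Our proof differs from that of ZRL in two ways.** First, we stay in the orthonormal coordinates that already define the rule. Steps 1 and 2 then replace their eigenvector computation (Lemma 1), their analysis of $\Gamma^\top\Gamma$ (Lemma 2) and the estimate that follows it. Second, an upper bound on a minimum needs only one feasible polynomial, so their minimax and equioscillation results (Propositions 2 and 3) drop out.

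**Non-symmetric saddle point matrices.** It is known in numerical linear algebra that matrices with the sign pattern of $M$ can be self-adjoint in a non-standard inner product (Fischer et al., 1998; Benzi and Simoncini, 2006; Liesen and Parlett, 2008). Step 1 is closely related. The positive definite matrix $\operatorname{diag}(1,-1)(B(\sigma)-aI)$ defines an inner product of the kind studied by Liesen and Parlett.

The identity $p(B(\sigma))=gI+hR$ is the two-point case of the interpolation formula for matrix functions (Higham, 2008). Inequality (6) has the same form as the standard Krylov estimate by the condition number of an eigenvector matrix (Saad, 2003). Reading the constant from $R$ avoids constructing either the eigenvectors or the inner product.

**Polynomial approximation.** Proposition 1(ii) uses the classical alternation argument. Composing a Chebyshev polynomial with a quadratic is a standard way to handle two intervals of equal length, and Goujaud et al. (2022) use it for cyclical stepsizes. The grid estimate in Appendix A follows the approach of Ehlich and Zeller (1964).

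## 6 Conclusion

We gave a short proof of the accelerated guarantee for the Finite Horizon stepsize rule. Non-symmetry costs at most the norm of one $2\times2$ involution, whatever the horizon, and the rest is Young's argument. The proof improves the constant established by ZRL, and two counterexamples show that their printed statement has to be amended. Like the original theorem, the result concerns the LP without the constraint $x\ge0$. Extending it to the projected iteration is a natural next step.

## A More Results

The two extensions below are not needed for Theorem 1. They use the Markov brothers' inequalities (Markoff and Grossmann, 1916): on an interval of length $\ell$, a real polynomial $f$ of degree at most $D$ satisfies
$$\max|f'|\le\frac{2D^2}{\ell}\max|f|,\qquad\max|f''|\le\frac{4D^2(D^2-1)}{3\ell^2}\max|f|.$$

**The sampled rule.** Let $\mu<L$, and let $G$ consist of $N\ge2$ equally spaced points of $[\mu,L]$, including both endpoints. Algorithm 1 of ZRL minimizes $E_G(p)=\max_{\sigma\in G}\|p(B(\sigma))\|$ over $\mathcal P_T$.

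**Proposition 2 (Upper bound on a grid).** *If $\theta:=\dfrac{8T^4}{3(N-1)^2}<1$, then Theorem 1 holds for every minimizer $p$ of $E_G$, with $K$ replaced by $K/(1-\theta)$.*

*Proof.* Choose $\sigma_0\in[\mu,L]$ and unit vectors $v,w$ such that $f(\sigma)=v^\top p(B(\sigma))w$ satisfies $f(\sigma_0)=E(p)$. Then $f$ has degree at most $2T$, and $|f|\le E(p)$ on $[\mu,L]$.

If $\sigma_0$ is an endpoint, then $E_G(p)=E(p)$. Otherwise $f'(\sigma_0)=0$, and some $\tau\in G$ lies within $\frac{L-\mu}{2(N-1)}$ of $\sigma_0$. Taylor's formula gives
$$E_G(p)\ge f(\tau)\ge E(p)-\frac12\cdot\frac{(L-\mu)^2}{4(N-1)^2}\cdot\frac{64T^4}{3(L-\mu)^2}\,E(p)=(1-\theta)E(p).$$
In both cases $(1-\theta)E(p)\le E_G(p)\le E_G(q)\le K\delta$, and (4) finishes the proof. $\square$

Since $K<\sqrt{2+4\gamma}$, the sampled rule satisfies (5) once $N$ is large enough. The setting $N=200$, $T\le10$ in the experiments of ZRL has $\theta<0.68$.

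Some condition on $N$ is necessary. Suppose $T>2N$ and consider
$$p(\lambda)=(1-\eta\lambda)\prod_{\tau\in G}\big(1-\beta\lambda+\lambda^2/\tau^2\big).$$
By the Cayley–Hamilton theorem, the factor indexed by $\tau$ takes the value $(\tau^{-2}-\sigma^{-2})B(\sigma)^2$ at $B(\sigma)$. Hence $E_G(p)=0$ for every $\eta$, while $E(p)\to\infty$ as $\eta\to\infty$.

**The boundary $\beta=2/\mu$.** Here $K$ and $\gamma$ are infinite, but Step 1 still yields a finite bound.

**Proposition 3 (Upper bound up to the boundary).** *If $\beta\mu\ge2$ and $\beta L>2$, then Theorem 1 holds with $K$ replaced by $1+T^2\sqrt{\frac{\beta L+2}{\beta L-2}}$.*

*Proof.* For $\sigma\in[\mu,L]$ with $\beta\sigma>2$, apply Step 1 to $q$. We have $|g|\le\delta$. The mean value theorem and Markov's inequality on $[\lambda_{\min},\lambda_{\max}]$ give
$$|h|=\frac{|q(a+d)-q(a-d)|}2\le\frac{2T^2\delta\,d}{L\sqrt{\beta^2L^2-4}}.$$
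Since $d\|R\|\le\sigma(\beta\sigma+2)/2\le L(\beta L+2)/2$, it follows that
$$\|q(B(\sigma))\|\le|g|+|h|\,\|R\|\le\Big(1+T^2\sqrt{\tfrac{\beta L+2}{\beta L-2}}\Big)\delta.$$
This extends to $\beta\sigma=2$ by continuity, and we conclude as in Step 3. $\square$

In the remaining case $\beta\mu=\beta L=2$, we have $\big(I-\frac\beta2B(L)\big)^2=0$. The rule then reaches $\mathcal Z^*$ exactly for every $T\ge2$.
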